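\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\textbf{A surplus latent unit can erase two physical concepts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contrastive causal representation learning identifies $r$ physical concepts when the encoder has exactly $r$ output units. In practice $r$ is unknown and the encoder is made wider. We determine how many concepts a wider encoder must still contain. Under Gaussian selection with $r+2s+2$ generic environments, every exact fit with $r+s$ units has, locally, at least $r-2s$ units that equal distinct concepts up to scaling and translation. This bound is attained for every design, however many environments it has. An optimal encoder can therefore contain no concept at all once its width reaches $3r/2$. For arbitrary smooth selection laws and additive classifiers, the sharp bound is $r-3s$. No invertibility, independence or sparsity is required of the encoder.
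\end{abstract}

\maketitle

Anyone searching for the variables that govern an unfamiliar system must first guess how many there are. With a neural encoder, the apparently safe choice is to guess too many and expect the true variables to appear among the outputs. We ask how far this expectation is justified.

Duffy \emph{et al.}~\cite{Duffy}, building on Rajendran \emph{et al.}~\cite{Rajendran}, proved that $r+2$ Gaussian-selected environments identify $r$ concepts. Their theorem compares two models with $r$ concepts each. They also trained overcomplete encoders and read $r$ from the Jacobian of the fitted density ratios. That Jacobian is the same for every exact fit, so it does not reveal what the individual units contain. The standard componentwise results in nonlinear independent component analysis do not settle this either, because they compare representations related by an invertible map~\cite{HST,iVAE,Yi}. The closest result is that of Sorrenson \emph{et al.}~\cite{GIN}, who allow extra latent dimensions but use an invertible network and $2r+1$ environments. Overcomplete features are treated in Ref.~\cite{ICE} for two models of equal width, and Ref.~\cite{Joshi} examines how to score overcomplete codes. We know of no earlier bound on the number of concepts lost when the surplus units are arbitrary.

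We find the exact exchange rate. Each surplus unit can erase two concepts in the Gaussian model, and three in the general additive model. With no surplus, our result contains the identification theorem of Ref.~\cite{Duffy} and removes its surjectivity and rank hypotheses on the second model.

\textit{Framework---}We use the selection model of Refs.~\cite{Duffy,Rajendran}. Each of $m$ environments reweights a common background by one factor per concept. The background cancels from density ratios, whose logarithms are therefore additive in the concepts.

\emph{Setup---}Let $\mathcal X$ be a smooth manifold and let $c:\mathcal X\to\R^r$ be smooth with Jacobian rank $r$ everywhere. This includes the maps $c=Af^{-1}$ of Ref.~\cite{Duffy}, but $c$ need not be onto. The vector $\Phi=(\log[p_1/p_e])_{e=2}^m$ has the form
\begin{equation}\label{eq:true}
 \Phi(x)=\sum_{i=1}^r\gamma_i(c_i(x))+\mathrm{const},
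\end{equation}
with smooth curves $\gamma_i$ in $\R^{m-1}$. Under \emph{Gaussian selection},
\begin{equation}\label{eq:gauss}
 \gamma_i(u)=\tfrac12 m_iu^2-b_iu,
\end{equation}
where $m_i,b_i$ are the columns of the contrast matrices $M,B$.

A \emph{fit of width $N$} consists of a smooth encoder $h:\mathcal X\to\R^N$ and smooth curves $\eta_j$ such that
\begin{equation}\label{eq:fit}
 \Phi(x)=\sum_{j=1}^N\eta_j(h_j(x)).
\end{equation}
The fit is \emph{quadratic} if every $\eta_j$ is a polynomial of degree at most two. It has \emph{redundancy at most $s$} if $\rank Dh\ge N-s$ on a dense set. Under the hypotheses below, $\rank Dh\ge\rank D\Phi=r$ on a dense set. Every fit of width $r+s$ then has redundancy at most $s$.

Concept $i$ is \emph{recovered} on a set if some unit $h_j$ is a smooth invertible function of $c_i$ alone there. It is \emph{affinely recovered} if that function is affine. Write $B_S$ for the columns of $B$ indexed by $S\subseteq\{1,\dots,r\}$. All proofs are in the Appendix.

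\begin{theorem}[Overcomplete identification]\label{thm:gauss}
Suppose selection is Gaussian and
\begin{equation}\label{eq:design}
 \rank[M\ B_S]=r+|S|\quad\text{whenever }|S|\le 2s+1.
\end{equation}
For any quadratic fit of redundancy at most $s$, every point of a dense open subset of $\mathcal X$ has a neighbourhood on which at least $r-2s$ concepts are affinely recovered. If $\mathcal X$ is connected and $\mathcal X,c,h$ are real analytic, these concepts are affinely recovered on all of $\mathcal X$.
\end{theorem}

Condition \eqref{eq:design} holds for generic contrasts once $m\ge\min(r+2s+2,\,2r+1)$. For $s=0$ and $m=r+2$, it is exactly the rank and kernel-vector condition of Ref.~\cite{Duffy}. If also $N=r$ and $c=Af^{-1}$, the theorem shows that $h\circ f$ has zero Hessian on a dense set. Hence $h\circ f$ is affine, and $h$ equals $c$ everywhere up to permutation, scaling and translation.

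The case $s=0$ also covers encoders of any width whose units have independent gradients. For these, all concepts are locally recovered from $r+2$ environments. The loss is thus controlled by $N-\rank Dh$, which can be computed from the trained network.

\textit{Contrastive estimation---}The classifier of Ref.~\cite{Duffy} has the form \eqref{eq:fit}, with quadratic $\eta_j$ whose leading coefficients are nonnegative. When it can represent the true ratios, the global minimisers of the population loss are the models that reproduce $\Phi$ almost everywhere. Their encoders need not be smooth, but a piecewise version of the bound still holds.

\begin{corollary}[Arbitrary encoders]\label{cor:rough}
Assume \eqref{eq:gauss} and \eqref{eq:design}. Let $h:\mathcal X\to\R^{r+s}$ be measurable and satisfy \eqref{eq:fit} almost everywhere with quadratic $\eta_j$. Then, up to a null set, $\mathcal X$ is a finite union of measurable sets on each of which at least $r-2s$ concepts are affinely recovered.
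\end{corollary}

\textit{General selection laws---}Call the design \emph{diverse to order $k$} at $u\in\R^r$ if the vectors
\begin{equation}\label{eq:diverse}
 \gamma_1'(u_1),\dots,\gamma_r'(u_r),\qquad\gamma_i''(u_i)\quad(i\in S)
\end{equation}
are linearly independent whenever $|S|\le k$. Order $r$ is the variability assumption of Ref.~\cite{HST}, which needs $2r+1$ environments. Order $k<r$ can be met with $r+k+1$.

\begin{theorem}[Additive classifiers]\label{thm:general}
Suppose the design is diverse to order $2s+2$ on a dense subset of $c(\mathcal X)$. For any fit of redundancy at most $s$, every point of a dense open subset of $\mathcal X$ has a neighbourhood on which at least $r-3s$ concepts are recovered.
\end{theorem}

\textit{Determining the critical width---}The mechanism of loss is visible with two concepts. Put
\begin{equation}\label{eq:three}
 h_1=c_1+c_2,\quad h_2=c_1-c_2,\quad h_3=c_1^2-c_2^2.
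\end{equation}
The linear terms of $\Phi$ are linear in $h_1,h_2$, and
\begin{equation}\label{eq:pair}
\begin{split}
 m_1c_1^2+m_2c_2^2={}&\tfrac14(m_1+m_2)(h_1^2+h_2^2)\\
 &+\tfrac12(m_1-m_2)h_3.
\end{split}
\end{equation}
These three units fit every Gaussian environment, yet none is a function of a single concept. Theorem~\ref{thm:gauss} says that no collective use of the surplus does more damage than repeating this construction.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $r\ge2$ and $s\ge0$.

(a) Every Gaussian design has a quadratic fit of width $r+s$ in which $\min(r,2s)$ concepts are recovered on no nonempty open set. If $M$ has nonnegative entries, so do the quadratic coefficients of the fit.

(b) If $r\ge3s$, there is a design with Beta selection factors, diverse to every order, and a fit of width $r+s$ in which $3s$ concepts are recovered on no nonempty open set.

(c) For every even $r$ there is a design, diverse to order $2s+1$, and a fit of width $r+s$ that recovers no concept on any nonempty open set.
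\end{proposition}

Both exchange rates are therefore optimal, as is the order of diversity in Theorem~\ref{thm:general}. For a Gaussian design with $r\ge2$ and $\rank[M\ B]=2r$, a quadratic fit containing no concept exists if and only if $N\ge3r/2$.

\textit{Damped harmonic oscillator---}The overcomplete experiments of Ref.~\cite{Duffy} concern two concepts, the spring constant and the damping coefficient. In the Gaussian model, the encoder \eqref{eq:three} attains the optimal loss at width three, and its density-ratio Jacobian has generic rank two. It gives the correct count while mixing both concepts in every unit. Adding environments cannot exclude this solution.

\textit{Conclusion---}Identifiability degrades linearly with the surplus width of the encoder, at a rate of exactly two concepts per unit in the Gaussian model. A wide encoder is adequate for counting concepts. To guarantee that its units contain all of them, one should then refit at the counted width, or check that $Dh$ has full row rank.

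These results concern exact population fits and do not say which optimum training selects. We also leave open the least number of environments needed in Theorem~\ref{thm:gauss} when $s\ge1$ and $r>2s$. It is at most $r+2s+2$. It is at least $r+s+2$, since for $N\ge m-1$ the coordinates of $\Phi$ in a generic basis already form a fit.

\begin{thebibliography}{12}
\bibitem{Duffy} C.~Duffy, C.~Fredriksson, M.~O'Riordan, and C.~M.~Gilligan-Lee, Unsupervised learning of physical concepts via causal representation learning, arXiv:2611.36683.
\bibitem{Rajendran} G.~Rajendran, S.~Buchholz, B.~Aragam, B.~Sch\"olkopf, and P.~Ravikumar, Learning interpretable concepts: Unifying causal representation learning and foundation models, arXiv:2402.09236.
\bibitem{HST} A.~Hyv\"arinen, H.~Sasaki, and R.~E.~Turner, Nonlinear ICA using auxiliary variables and generalized contrastive learning, arXiv:1805.08651.
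\bibitem{iVAE} I.~Khemakhem, D.~P.~Kingma, R.~P.~Monti, and A.~Hyv\"arinen, Variational autoencoders and nonlinear ICA: A unifying framework, arXiv:1907.04809.
\bibitem{Yi} S.~Yi, Y.~Lu, C.~Squires, and P.~Ravikumar, Concept modulation models: A unified framework for identifiability and extrapolation, arXiv:2606.18509.
\bibitem{GIN} P.~Sorrenson, C.~Rother, and U.~K\"othe, Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN), arXiv:2001.04872.
\bibitem{ICE} I.~Khemakhem, R.~P.~Monti, D.~P.~Kingma, and A.~Hyv\"arinen, ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA, arXiv:2002.11537.
\bibitem{Joshi} S.~Joshi, T.~Saulus, W.~Brendel, P.~Brouillard, D.~Sridhar, and P.~Reizinger, Who guards the guardians? The challenges of evaluating identifiability of learned representations, arXiv:2602.24278.
\bibitem{LP} B.~Lovitz and F.~Petrov, A generalization of Kruskal's theorem on tensor decomposition, arXiv:2103.15633.
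\bibitem{LY} L.~Lov\'asz and Y.~Yemini, On generic rigidity in the plane, SIAM J. Algebraic Discrete Methods \textbf{3}, 91 (1982).
\bibitem{CG} S.-S.~Chern and P.~Griffiths, Abel's theorem and webs, Jahresber. Dtsch. Math.-Ver. \textbf{80}, 13 (1978).
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry} (Springer, Berlin, 1998), Sec.~2.9.
\end{thebibliography}

\onecolumngrid
\begin{center}\textbf{\large Appendix}\end{center}
\twocolumngrid
\appendix

\section*{Proof of Theorems~\ref{thm:gauss} and~\ref{thm:general}}

\noindent\textit{Proof strategy.} We sort the concepts and units into blocks, using only the ranks of their gradients. Modulo one fixed subspace of contrast space, the units in each block fit the concepts in that block. The redundancy is shared between this subspace and the blocks. A count of first and second derivatives shows that a block with $s_\nu$ surplus units can hold at most $2s_\nu+1$ concepts unaided. Each further concept uses up a dimension of the shared subspace. This gives the rate three. In the Gaussian case, partial fractions exclude equality in the derivative count unless $s_\nu=0$, which lowers the rate to two.

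Several ingredients are borrowed. Lemma~\ref{lem:ear} is the symmetric case of the argument behind the splitting theorem of Lovitz and Petrov~\cite{LP}, who applied it to tensor decompositions with surplus terms. The partition functional in Step~1 is of the type used by Lov\'asz and Yemini~\cite{LY}. The count in Step~3 is the classical one for the rank of a web~\cite{CG}. The ratios $\beta_a/\alpha_a$ in Step~4 are the stationary concept values of Ref.~\cite{Duffy}.

Let $(\lambda_a)_{a\in E}$ be a finite family of nonzero covectors. For $C\subseteq E$ put
\begin{align*}
 X(C)&=\Span\{\lambda_a:a\in C\},&\rho(C)&=\dim X(C),\\
 Y(C)&=\Span\{\lambda_a^2:a\in C\},&q(C)&=\dim Y(C),
\end{align*}
where $\lambda_a^2$ is a quadratic form. A \emph{circuit} is a minimal set whose squares are linearly dependent. A set $C$ is \emph{connected} if $Y(C')\cap Y(C\setminus C')\ne0$ for every nonempty proper subset $C'$. By repeated splitting, every set is a disjoint union of connected sets whose spaces $Y$ form a direct sum. We also use that any subspace of $\R^C$ is spanned by its nonzero vectors of minimal support.

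\begin{lemma}\label{lem:ear}
If $C$ is connected and $\emptyset\ne C'\subseteq C$, then
\[
 q(C')-2\rho(C')\le q(C)-2\rho(C).
\]
In particular, $q(C)\ge2\rho(C)-1$.
\end{lemma}

\begin{proof}
It suffices to enlarge a proper subset $C'$ without decreasing $q-2\rho$. Consider the space of $\mu\in\R^{C\setminus C'}$ for which $Q_\mu=\sum_a\mu_a\lambda_a^2$ lies in $Y(C')$. By connectedness some $Q_\mu$ is nonzero, so this holds for some $\mu$ of minimal support $P$. Up to scale, $\mu$ is the only vector of the space supported in $P$. Hence $q(C'\cup P)=q(C')+|P|-1$.

Let $T\subseteq\R^P$ consist of all vectors $(\lambda_a(\xi))_{a\in P}$. Let $T_0\subseteq T$ consist of those with $\xi$ annihilated by $X(C')$. Then $\dim T_0=\delta:=\rho(C'\cup P)-\rho(C')$. Give $\R^P$ the nondegenerate diagonal form with entries $\mu_a$. We have $T_0\perp T$ because $Q_\mu\in Y(C')$, and $T\ne T_0$ because $Q_\mu\ne0$. Thus $|P|\ge\dim T_0+\dim T\ge2\delta+1$, as required. The last assertion is the case $|C'|=1$.
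\end{proof}

\begin{proof}[Proof of the theorems]
Set $k=2s+1$ for Theorem~\ref{thm:gauss} and $k=2s+2$ for Theorem~\ref{thm:general}. In both cases the design is diverse to order $k$ on a dense open set. Indeed, in the Gaussian case the vectors \eqref{eq:diverse} have the same span as $m_i,b_i$ ($i\in S$) and $m_iu_i-b_i$ ($i\notin S$). By \eqref{eq:design}, some maximal minor of these has a nonzero coefficient of $\prod_{i\notin S}u_i$. Since $c$ is an open map, diversity holds at $c(x)$ for a dense open set of $x$.

Let $E$ index the concepts and the units together. Write $(\ell_a,\kappa_a)=(c_i,\gamma_i)$ for a concept and $(\ell_a,\kappa_a)=(h_j,-\eta_j)$ for a unit. Then
\begin{equation}\label{eq:identity}
 \sum_{a\in E}\kappa_a(\ell_a)=\mathrm{const}.
\end{equation}
Put $\lambda_a=d\ell_a$. We show that any nonempty open set $\Omega$ can be shrunk to one on which the conclusion holds. The global statement in Theorem~\ref{thm:gauss} then follows by analytic continuation.

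Ranks are lower semicontinuous, so we may assume that $\Omega$ is connected, that diversity holds throughout it, and that every $\rho(C)$ and $q(C)$ is constant on it. Discard the units that are constant on $\Omega$. The $\gamma_i'$ are independent, so differentiating \eqref{eq:identity} puts each $dc_i$ in the span of the $dh_j$. Therefore $\rho(E)=\rank Dh$, and
\[
 \bar s:=\#\{\text{remaining units}\}-\rho(E)\le s.
\]

\emph{Step 1: Choose the blocks.} Among the partitions $E=\bigsqcup_\nu E_\nu$ into nonempty sets that minimise
\begin{equation}\label{eq:cost}
 \sum_\nu\bigl(2\rho(E_\nu)-1\bigr),
\end{equation}
choose one with the most parts. Write $X_\nu,\rho_\nu,q_\nu$ for $X,\rho,q$ of $E_\nu$. We establish two properties.

(P1) We have $q_\nu\ge2\rho_\nu-1$. If equality holds, then $E_\nu$ is connected and each of its circuits satisfies $|C|\le2\rho(C)$.

Split $E_\nu$ into connected sets $C_l$ as above. Lemma~\ref{lem:ear} and minimality give
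\[
 q_\nu=\sum_lq(C_l)\ge\sum_l(2\rho(C_l)-1)\ge2\rho_\nu-1.
\]
In case of equality the refined partition also minimises \eqref{eq:cost}, so there is only one $C_l$. Lemma~\ref{lem:ear} applied to a circuit then gives $|C|-1-2\rho(C)\le-1$.

(P2) At each point of $\Omega$, the spaces of quadratic forms $\Sym^2X_\nu$ form a direct sum.

Suppose nonzero forms $Q_\nu\in\Sym^2X_\nu$ from $n\ge2$ distinct blocks sum to zero. Let $C$ be the union of these blocks and put $\delta=\sum\rho_\nu-\rho(C)$, summing over them. The form $\bigoplus Q_\nu$ on $\bigoplus X_\nu^*$ has rank at least $n$. It vanishes on the image of the tangent space, which has codimension $\delta$, so its rank is at most $2\delta$. Merging the blocks changes \eqref{eq:cost} by $n-1-2\delta<0$, a contradiction.

\emph{Step 2: Decouple the blocks modulo a fixed subspace.} Define
\begin{gather*}
 \Delta_\nu=\sum_{a\in E_\nu}\kappa_a(\ell_a),\qquad
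 V(x)=\sum_\nu\operatorname{im}D\Delta_\nu(x),\\
 \epsilon=\sum_\nu\rho_\nu-\rho(E).
\end{gather*}
The linear map $w\mapsto(d(w^\top\Delta_\nu))_\nu$ has kernel $V(x)^\perp$. By \eqref{eq:identity}, its image lies in the kernel of the sum map $\bigoplus X_\nu\to X(E)$. Hence $\dim V(x)\le\epsilon$.

By the constant-rank theorem, $\Delta_\nu$ is locally a function of $\rho_\nu$ of the $\ell_a$ in its block. For $w\perp V(x)$, each $w^\top\Delta_\nu$ is stationary at $x$, so its Hessian there lies in $\Sym^2X_\nu$. These Hessians sum to zero, and by (P2) each vanishes. Thus, in any chart, all second derivatives of every $\Delta_\nu$ at $x$ lie in $V(x)$.

Shrink $\Omega$ so that $\dim V$ is constant and a fixed collection of first derivatives of the $\Delta_\nu$ is a basis of $V$. The derivatives of this basis lie in $V$, so $V$ does not depend on $x$. Consequently,
\begin{equation}\label{eq:decouple}
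 \sum_{a\in E_\nu}w^\top\kappa_a(\ell_a)=\mathrm{const}\qquad(w\perp V)
\end{equation}
on $\Omega$ for every block.

\emph{Step 3: Bound the capacity of a block.} Let $I_\nu$ be the set of concepts in $E_\nu$, and let $r_\nu=|I_\nu|\le\rho_\nu$. Write the number of units in $E_\nu$ as $\rho_\nu+s_\nu$. Then $\bar s=\epsilon+\sum_\nu s_\nu$.

Fix $x_0\in\Omega$. Let $\pi_\nu$ be the dimension, modulo $V$, of the span of $\gamma_i',\gamma_i''$ ($i\in I_\nu$) at $x_0$. Differentiating \eqref{eq:decouple} shows that $(w^\top\kappa_a')_a$ is a linear relation among the $\lambda_a$. If this vector vanishes at $x_0$, a second differentiation shows that $(w^\top\kappa_a'')_a$ is a relation among the $\lambda_a^2$. Hence
\begin{equation}\label{eq:capacity}
\begin{split}
 \pi_\nu&\le(|E_\nu|-\rho_\nu)+(|E_\nu|-q_\nu)\\
 &=r_\nu+2s_\nu+1-(\rho_\nu-r_\nu)-(q_\nu-2\rho_\nu+1)\\
 &\le r_\nu+2s_\nu+1.
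\end{split}
\end{equation}
Also $|E_\nu|\ge q_\nu\ge2\rho_\nu-1$ gives $s_\nu\ge\rho_\nu-r_\nu-1\ge-1$.

Call a block \emph{short} if $s_\nu=-1$. A short block has $r_\nu=\rho_\nu\ge1$. Call a block \emph{tight} if $s_\nu\ge0$ and $\pi_\nu=r_\nu+2s_\nu+1$. A tight block has $\rho_\nu=r_\nu$ and $q_\nu=2\rho_\nu-1$. With $s_\nu^+=\max(s_\nu,0)$, set
\[
 \theta_\nu=\begin{cases}2s_\nu+1&\text{for a tight block},\\2s_\nu^+&\text{otherwise}.\end{cases}
\]
Then $\pi_\nu\le r_\nu+\theta_\nu$ always, and $\pi_\nu\le r_\nu-1$ for short blocks. Let $\sigma$ be $\epsilon$ minus the number of short blocks, so that
\begin{equation}\label{eq:budget}
 \bar s=\sigma+\sum_\nu s_\nu^+.
\end{equation}

Let $S$ be a set of at most $k$ concepts. Take all blocks that are short or meet $S$. The $\gamma_i'$ of these blocks and the $\gamma_i''$ with $i\in S$ are independent. Summing over these blocks, $|S|+\sum r_\nu\le\epsilon+\sum\pi_\nu$. Therefore
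\begin{equation}\label{eq:test}
 |S|\le\sigma+\sum_{\nu:\,I_\nu\cap S\ne\emptyset}\theta_\nu\qquad\text{if }|S|\le k.
\end{equation}
The case $S=\emptyset$ gives $\sigma\ge0$.

\emph{Step 4: Determine the tight Gaussian blocks.} In this step only, assume that every $\kappa_a$ is a polynomial of degree at most two. We prove that in a tight block
\begin{itemize}
\item[(G1)] $s_\nu=0$;
\item[(G2)] the units are affine functions of the concepts;
\item[(G3)] the $m_i$, $i\in I_\nu$, span at most one dimension modulo $V$.
\end{itemize}

Let $U$ be the space of tuples of polynomials $P_a(u)=\alpha_au^2-2\beta_au$, $a\in E_\nu$, such that $\sum_aP_a(\ell_a)$ is constant on $\Omega$. Each $P_a$ is determined by its first two derivatives at one point. The count in \eqref{eq:capacity} therefore gives $\dim U\le r_\nu+2s_\nu+1$. The identities \eqref{eq:decouple} supply elements of $U$ whose concept components span $\pi_\nu$ dimensions. By tightness, $\dim U=r_\nu+2s_\nu+1$, and \emph{an element of $U$ is determined by its concept components}.

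Let $R_x$ be the space of relations $\sum_{E_\nu}\mu_a\lambda_a^2=0$ at $x\in\Omega$. Its dimension is $|E_\nu|-q_\nu=s_\nu+1$. The elements of $U$ with all $P_a'(\ell_a(x))=0$ form a space of dimension at least $\dim U-(|E_\nu|-\rho_\nu)=s_\nu+1$. Their leading coefficients embed this space in $R_x$, so the embedding is onto. Thus
\begin{equation}\label{eq:lift}
 \sum_a\mu_a\bigl(\ell_a(x')-\ell_a(x)\bigr)^2=0
\end{equation}
for all $x,x'\in\Omega$ and $\mu\in R_x$.

We claim that $R_x$ does not depend on $x$. Since $q$ is constant, the circuits are the same at all points. Fix a circuit $C\subseteq E_\nu$ and $a_0\in C$. Let $\mu(x)$ be its relation, normalised by $\mu_{a_0}=1$. It is smooth and has no zero entry on $C$. Let $U_C\subseteq U$ consist of the tuples supported on $C$. The same count as before, with (P1), gives
\[
 \dim U_C\le(|C|-\rho(C))+1\le\rho(C)+1.
\]
By \eqref{eq:lift}, the formulae
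\[
 \alpha_a=\tau\mu_a(x),\qquad\beta_a=\tau\mu_a(x)\ell_a(x)
\]
define a smooth map $\psi:(0,\infty)\times\Omega\to U_C$. From $\psi(\tau,x)$ one reads off $\tau=\alpha_{a_0}$ and $\ell_a(x)=\beta_a/\alpha_a$. So $\psi$ has rank at least $\rho(C)+1$, and its image is open.

The constant value of $\sum_aP_a(\ell_a)$ is a linear functional on $U_C$. At $\psi(\tau,x)$ it equals $-\sum_C\beta_a^2/\alpha_a$, as evaluation at $x$ shows. Hence the rational function $\sum_C\beta_a^2/\alpha_a$ on $U_C$ is linear. Group the indices into classes with proportional functionals $\alpha_a$. The sum over one class $G$ is a quadratic form divided by a linear form. No other class has a pole along the zero set of that linear form, so the sum over $G$ is itself linear. Its Hessian therefore vanishes:
\[
 2\sum_{a\in G}\alpha_a\,\bigl(d(\beta_a/\alpha_a)\bigr)^2=0.
\]
Pulling back by $\psi$ gives $\sum_G\mu_a\lambda_a^2=0$. As $C$ is a circuit, $G=C$. All the $\alpha_a$ are thus proportional, and $\mu(x)$ is constant. Circuit relations span $R_x$, which proves the claim. Write $R=R_x$.

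At $x_0$, write $dh_j=\sum_{i\in I_\nu}J_{ji}\,dc_i$ for each unit of the block. This is possible because $\rho_\nu=r_\nu$. For fixed $\mu\in R$, differentiate \eqref{eq:lift} with respect to $x$ at $x_0$. The coefficient of $dc_i$ gives
\begin{equation}\label{eq:linear}
 \mu_ic_i+\sum_j\mu_jJ_{ji}h_j=\mathrm{const}\quad\text{on }\Omega.
\end{equation}
This is an element of $U$. If $\mu_i=0$, its concept components vanish, and so $\mu_jJ_{ji}=0$ for every $j$.

Regard each $\mu_a$ as a functional on $R$. None is zero, because $E_\nu$ is connected and has at least two elements. We have just shown that $\mu_j$ is proportional to $\mu_i$ whenever $J_{ji}\ne0$. Let $H\subseteq E_\nu$ be a class of proportional functionals. Then $X(H)$ is spanned by the $dc_i$ with $i\in H$, and likewise for $E_\nu\setminus H$. These two spaces meet only in zero, so $Y(H)\cap Y(E_\nu\setminus H)=0$. Connectedness forces $H=E_\nu$. Thus $\dim R=1$, which is (G1).

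For $\mu\ne0$, Eq.~\eqref{eq:linear} now expresses the $r_\nu$ independent concepts as affine functions of $r_\nu$ units. Inverting gives (G2). These equations are $r_\nu$ independent elements of $U$ without quadratic terms, and $\dim U=r_\nu+1$. The vectors $(w^\top m_i)_{i\in I_\nu}$ with $w\perp V$ therefore span at most one dimension, which is (G3).

\emph{Step 5: Bound the total excess.} Put $y_\nu=\max(r_\nu-\theta_\nu,0)$. Under the hypotheses of either theorem, we claim that
\begin{equation}\label{eq:excess}
 \sum_\nu y_\nu\le\sigma.
\end{equation}
Otherwise choose some blocks and integers $1\le y_\nu'\le y_\nu$ with sum $\sigma+1$. Include a short block if one exists, which is possible since it has $y_\nu=r_\nu\ge1$. Form $S$ by taking $\theta_\nu+y_\nu'$ concepts from each chosen block. If $t$ of the chosen blocks are tight, then $t\le\sigma+1$, and \eqref{eq:budget} gives
\[
 |S|=\sigma+1+\sum_{\text{chosen}}\theta_\nu\le2\bar s+1+t-\sigma.
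\]
This contradicts \eqref{eq:test} when $k=2s+2$. It also does so when $k=2s+1$, unless $t=\sigma+1$.

In that remaining Gaussian case every chosen block is tight. Hence there are no short blocks, and $\dim V\le\epsilon=\sigma$. Each chosen block has $r_\nu\ge\theta_\nu+1\ge2$. The columns of $M$ are independent, so by (G3) each such block supplies a nonzero vector of $V\cap\Span\{m_i:i\in I_\nu\}$. These $\sigma+1$ vectors of $V$ are independent, a contradiction.

\emph{Step 6: Count the recovered concepts.} Call a block \emph{simple} if it is tight with $s_\nu=0$ and $r_\nu=1$. It consists of one concept and one unit with proportional nonzero differentials. That concept is recovered near $x_0$, and by (G2) it is affinely recovered in the Gaussian case.

For the other blocks we use $r_\nu\le\theta_\nu+y_\nu$. There are three cases.
\begin{itemize}
\item If the block is not tight, then $r_\nu\le2s_\nu^++y_\nu$.
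\item If it is tight with $s_\nu=0$ and $r_\nu\ge2$, then $r_\nu=1+y_\nu\le2y_\nu$.
\item If it is tight with $s_\nu\ge1$, then $r_\nu\le3s_\nu+y_\nu$.
\end{itemize}
By \eqref{eq:budget} and \eqref{eq:excess}, at most $3\sum s_\nu^++2\sigma\le3s$ concepts lie outside simple blocks. This proves Theorem~\ref{thm:general}. In the Gaussian case (G1) excludes the third possibility. The bound becomes $2\sum s_\nu^++2\sigma\le2s$, which proves Theorem~\ref{thm:gauss}.
\end{proof}

\section*{Proof of Corollary~\ref{cor:rough}}

\begin{proof}
For almost every $x$, the pair $(c(x),h(x))$ lies in the real algebraic set $Z\subseteq\R^r\times\R^{r+s}$ obtained by equating the right sides of \eqref{eq:true} and \eqref{eq:fit}. Every real algebraic set is a finite disjoint union of connected real analytic submanifolds~\cite{BCR}. Consider one such piece of $Z$.

If its projection to $\R^r$ has rank $r$ somewhere, apply Theorem~\ref{thm:gauss} to the open subset where it does. The two coordinate projections serve as concept map and encoder. The resulting affine identities extend to the whole piece by analyticity.

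Otherwise the piece projects to a null set by Sard's theorem. The preimage of that set under the submersion $c$ is also null. Sorting the remaining $x$ by the piece containing $(c(x),h(x))$ proves the claim.
\end{proof}

\section*{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(a) If $2s\le r$, apply \eqref{eq:three} to $s$ disjoint pairs and keep the other concepts as units. If $2s>r$, apply it to $\lfloor r/2\rfloor$ pairs, one of them $(c_1,c_2)$. For odd $r$, also use the units $c_r+c_1$ and $c_r^2+c_1$. Together with $c_1=(h_1+h_2)/2$, they give $c_r$ and $c_r^2$ linearly. This uses $\lceil r/2\rceil\le s$ surplus units, and any others are taken constant. The statement on signs follows from \eqref{eq:pair}.

(b) Take $\gamma_i(u)=v_i\log u+v_i'\log(1-u)$, with the $2r$ vectors $v_i,v_i'$ independent. For $0<u<1$, the vectors $\gamma_i'(u),\gamma_i''(u)$ span the plane of $v_i,v_i'$. The design is therefore diverse to every order.

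Let $(c_1,c_2,c_3)$ range over a small box around $(\frac25,\frac37,\frac49)$. Let $g$ be the M\"obius map with $g(i)=c_i$ for $i=1,2,3$. At the centre of the box, $g(u)=(u+1)/(2u+3)$. Define four smooth units by
\[
 g(u)=h_4\frac{u+h_1}{u+h_3},\qquad
 1-g(u)=(1-h_4)\frac{u+h_2}{u+h_3}.
\]
Setting $u=i$ and taking logarithms writes $\log c_i$ and $\log(1-c_i)$ as sums of functions of single units. So these four units fit the three concepts.

Varying one concept alone composes $g$ with a M\"obius flow that fixes the other two values. The generator of this flow has no other zero on the projective line. It therefore moves $h_4=g(\infty)$ with nonzero speed, and likewise the preimages $-h_1,-h_2,-h_3$ of $0,1,\infty$. Hence every $\partial h_j/\partial c_i$ is nonzero. Apply the construction to $s$ disjoint triples and keep the other concepts as units.

(c) Choose an $s$-dimensional subspace $V$ of a large enough contrast space. Choose $v_1,\dots,v_{r/2}\in V$ such that any $s$ or fewer are independent. Take a Gaussian design in which all the $m_{2l}$ and $b_i$ are independent modulo $V$, and $m_{2l-1}=m_{2l}+v_l$.

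Reduce a linear relation among the vectors \eqref{eq:diverse} modulo $V$. The $b_i$ show that no $\gamma_i'$ occurs in it. The relation must then be a combination of the differences $v_l$ over the pairs contained in $S$. If $|S|\le2s+1$ there are at most $s$ such pairs, so the relation is trivial. The design is thus diverse to order $2s+1$.

By \eqref{eq:pair}, a fit is given by the $r$ units $c_{2l-1}\pm c_{2l}$ and the $s$ coordinates of $\sum_lv_l(c_{2l-1}^2-c_{2l}^2)\in V$. None of these is a nonconstant function of a single concept on an open set.
\end{proof}

\end{document}
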